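\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Lr}{\mathcal{L}_{\mathrm{reg}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Avg}{Avg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\BN}{BN}

\title{Deep Neural Collapse from Batch Normalization and Weight Decay:\\ End-to-End Guarantees and a Sharp Depth Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural collapse is observed in several hidden layers of trained classifiers, yet the low-rank bias of weight decay is known to make this geometry suboptimal in deep nonlinear models. We prove that batch normalization (BN) restores it. We study the full weight-decayed cross-entropy objective of a deep batch-normalized ReLU network, on any balanced dataset with distinct inputs and with no unconstrained features. The deciding quantity is the small constant $\tau^2$ that BN adds to the variance. As $\tau\to0$, every minimizer collapses in every hidden layer except the first: within-class variability vanishes, the class means form a simplex, and the weights align with them. The bounds are non-asymptotic, hold at near-optimal loss, and are uniform in depth and width. They also give a sharp depth law. A minimizer with $L$ hidden layers has $\min\{L,\log_3\log(1/\tau)\}+O(1)$ collapsed layers, whereas without BN it has $O(1)$.
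\end{abstract}

\section{Introduction}

A theory of deep learning should say which representations a network builds in its hidden layers, and how common training techniques shape them. Two such techniques are batch normalization (\textbf{BN}, \cite{ioffe}) and weight decay (\textbf{WD}).

For the last hidden layer, Papyan, Han and Donoho \cite{papyan} found a simple answer, called neural collapse. \textbf{NC1}: features of the same class coincide. \textbf{NC2}: the centered class means form a simplex equiangular tight frame (ETF). \textbf{NC3}: the outgoing weights align with the class means. Pan and Cao \cite{pan} proved that last-layer BN, last-layer WD and near-optimal loss force these properties. They left open how their bounds extend to deeper layers and change with depth, and what happens with biases or with BN placed before the activation.

The question about depth exposes a conflict. Collapse is observed in several hidden layers \cite{he,rangamani}. But in deep ReLU models with WD and more than a few classes, solutions of lower rank have smaller loss than the collapsed one, even when the features entering the model are unconstrained \cite{sukenik24}. We therefore ask:
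\begin{enumerate}
\item Do BN and WD force hidden layers to collapse in an actual network on actual data?
\item If so, how many layers collapse, and what determines this number?
\end{enumerate}

\subsection{Main Results}

BN divides by $\sqrt{\Var+\tau^2}$, where $\tau^2$ is a small stabilizing constant. Theory usually sets $\tau=0$. The objective then has a scale invariance, and near-optimality says nothing about collapse below the last layer. We keep $\tau>0$ and show that it selects the hidden representations.

Number the hidden layers from the output, so that layer $0$ feeds the classifier. As in \cite{pan}, $\mathit{intra}_c$ and $\mathit{inter}_{c,c'}$ denote the average cosine similarities within and between classes.

\begin{theorem}[Informal version of Theorems \ref{thm:main} and \ref{thm:depth}]\label{thm:informal}
Consider a ReLU network with $L$ batch-normalized hidden layers, $C$ classes and WD parameter $\lambda$ in every layer. Suppose its regularized loss is within $\epsilon$ of the optimum.
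\begin{enumerate}
\item In every layer $j\le\min\{L-2,\ \log_3\log(1/\tau)-O(1)\}$, for all classes $c\ne c'$,
\[
\mathit{intra}_c\ge1-O(\Delta_j),\qquad \Big|\mathit{inter}_{c,c'}+\frac1{C-1}\Big|=O(\sqrt{\Delta_j}),\qquad
\Delta_j=O\Big(\tau^{2/3^{j+1}}+\frac{\epsilon}{\lambda\,\tau^{1-3^{-j}}}\Big).
\]
NC3 holds in these layers with error $O(\sqrt{\Delta_j})$.
\item If $\epsilon\le\lambda\tau$, the number of collapsed layers is $\min\{L,\log_3\log(1/\tau)\}+O(1)$.
\end{enumerate}
\end{theorem}

The mechanism is a separation of scales. Under BN, weight decay amounts to a penalty on the variance of each layer, plus $2\tau$ times a group norm of the weights. If a layer has amplitude $s'$, the layer before it pays about $s^2+2\tau s'/s$ at amplitude $s$. The best choice is $s^3=\tau s'$. Starting from the output, the layers thus enter the objective at orders
\[
1,\quad\tau^{2/3},\quad\tau^{8/9},\quad\tau^{26/27},\ \dots
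\]
and are in effect optimized one after another. We prove that each of these problems has only collapsed solutions. The separation ends after $\log_3\log(1/\tau)$ steps, and from there on the low-rank bias takes over.

The contributions are the following.
\begin{itemize}
\item \textbf{End-to-end deep collapse.} To our knowledge, this is the first proof that all minimizers of a standard training objective approach NC1--NC3 in arbitrarily many ReLU layers, for general data and many classes. It covers biases and both orders of BN and ReLU.
\item \textbf{A sharp depth law.} We determine the number of collapsed layers up to an additive constant.
\item \textbf{The role of BN.} We prove that the conclusion fails without BN, that it fails for $\tau=0$, and that the distance to collapse has the optimal dependence on $\epsilon$.
\end{itemize}

\subsection{Related Work}

\textbf{Neural Collapse.} Last-layer collapse is optimal when the features are free variables \cite{lu,zhu}, and \cite{pan} treats near-optimal loss. With free features further down the network, deep collapse is optimal for two layers \cite{tirer}, for linear layers \cite{dang}, and for two classes \cite{sukenik23}. It is not optimal in general \cite{sukenik24,garrod}. Among end-to-end results, last-layer collapse is known for networks with a deep linear head \cite{jacot25} and for very deep residual networks and transformers \cite{sukenik25}. Zangrando et al.\ \cite{zangrando} obtain NC1 in intermediate layers for a representation cost with added rank and singular value constraints. Appendix \ref{app:comparison} compares these results with ours.

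\textbf{Weight Decay.} Rescaling each neuron turns WD into a group penalty \cite{neyshabur,parhi}. Lemma \ref{lem:reduce} applies this idea to a BN channel. Our treatment of the layers that do not collapse uses two ideas from work on low-rank bias: the norm-product bound of Timor, Vardi and Shamir \cite{timor}, and the rank-one bottleneck of Jacot \cite{jacot23}.

\textbf{Batch Normalization.} Because of scale invariance, WD before BN is commonly understood as a change of the effective learning rate \cite{laarhoven,zhang}. That the last BN gain controls the feature norm is used in \cite{pan}, and earlier by Ergen and Pilanci \cite{ergen}, who derive last-layer collapse by convex duality. Those arguments do not use the stabilizing constant.

\section{Theoretical Results}

\subsection{Problem Setup and Notations}

We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|V\|_{2,1}$ for the sum of the row norms of $V$. The stable rank is $\sr(H)=\|H\|^2/\|H\|_\op^2$, with $\sr(0)=1$. We put $\log^+=\max\{0,\log\}$. The symbols $\Avg$ and $\Var$ denote mean and total variance over the training set. \emph{The letter $K$ denotes a positive constant that depends only on $C$ and may change between occurrences.}

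\paragraph{Network and loss.} The data $(x_i,y_i)_{i\le n}$ have $C\ge3$ classes of $N$ samples each, so $n=CN$. Put $r=C-1$. There are $L\ge2$ hidden layers $h_{L-1},\dots,h_0$, each of width at least $C$. The input is $h_L=x$ and the logits are $W_0h_0+b_0$. Let $\Lc$ be the average cross-entropy loss and $\sigma$ the ReLU.

\paragraph{Batch normalization and weight decay.} In each channel, $\BN_\gamma(z)=\gamma\,(z-\Avg z)/\sqrt{\Var z+\tau^2}$. We consider three models:
\begin{align*}
\text{Model I:}&\quad h_{j-1}=\BN_{\gamma_j}\big(\sigma(W_jh_j+b_j)\big),\\
\text{Models II and III:}&\quad h_{j-1}=\sigma\big(\BN_{\gamma_j}(W_jh_j)+b_j\big).
\end{align*}
The objective is
\[
\Lr=\Lc+\frac\lambda2\Big(\sum_{j=0}^L\|W_j\|^2+\sum_{j=1}^L\|\gamma_j\|^2\Big),
\]
with the further term $\frac\lambda2\sum_j\|b_j\|^2$ in Model III. Model I has the order of \cite{pan}, and $\Lr$ is their objective (1) before layer peeling. Model III is the usual architecture with every parameter decayed. In Models I and III one may also fix $b_0=0$. We take $\gamma_j\ge0$, since signs can be moved into adjacent weights. Set
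\[
\theta=1\ \text{ in Models I and II},\qquad \theta=r/C\ \text{ in Model III}.
\]

\paragraph{The data constant.} The data enter only through
\[
\Gamma=1+\inf\big\{\Avg\|Vx+b\|^2+\|V\|_{2,1}+\|U\|_{2,1}\ :\ U\sigma(Vx_i+b)+b'=\e_{y_i}\text{ for all }i\big\},
\]
where $V$ has as many rows as the first hidden layer has channels. If the inputs are distinct and this width is at least $n-1$, then $\Gamma<\infty$ for every labeling. Indeed, after projection onto a generic line, $n-1$ hinges and the constants span all functions on the data.

\subsection{Measures of Neural Collapse}

Let $H_j$ be the matrix with columns $(\theta n)^{-1/2}(h_j(x_i)-\Avg h_j)$. Let $Y\in\R^{C\times n}$ have columns $N^{-1/2}(\e_{y_i}-\one/C)$. Three orthogonal projections will be used:
\[
P=I_n-\one\one^\top/n,\qquad Q=YY^\top=I_C-\one\one^\top/C,\qquad \Pi=Y^\top Y.
\]
The range of $\Pi$ is the $r$-dimensional space of centered functions of the label.

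Call a matrix $O$ \emph{collapsed} if $O^\top O=\Pi$. This says that its columns are constant on classes and form a simplex ETF of a fixed size. For $G$ with at least $r$ rows, let $O(G)$ be a nearest collapsed matrix and $\delta(G)=\|G-O(G)\|$. If $\varsigma_1,\dots,\varsigma_r$ are the singular values of $G$ on the range of $\Pi$, then $\max_O\langle G,O\rangle=\sum_i\varsigma_i$. Hence
\begin{equation}\label{eq:delta}
\delta(G)^2=\|G(I-\Pi)\|^2+\sum_{i=1}^r(\varsigma_i-1)^2 .
\end{equation}
Layer $j$ is \emph{$\alpha$-collapsed} if $\delta(H_j/s)\le\alpha$ for some $s>0$.

Following \cite{pan}, $\mathit{intra}_c$ is the average cosine between two columns of $H_j$ in class $c$. Likewise, $\mathit{inter}_{c,c'}$ is the average cosine between a column in class $c$ and one in class $c'$. A zero column may be given any direction.

\begin{lemma}\label{lem:cos}
In an $\alpha$-collapsed layer, $\mathit{intra}_c\ge1-6\alpha^2$ and $|\mathit{inter}_{c,c'}+1/r|\le5\alpha$ for all $c\ne c'$.
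\end{lemma}

\subsection{Main Results}

We first state the two lemmas that drive the proof. For a BN channel with incoming weight row $w$, let $\kappa=\gamma/\sqrt{\Var+\tau^2}$ be the factor by which BN multiplies its centered input. Let $V_j$ be $W_j$ with each row multiplied by its $\kappa$.

\begin{lemma}[What WD penalizes under BN]\label{lem:reduce}
Up to additive constants, the features are those of a plain ReLU network with weights $V_j$ and pre-activations $z_{j-1}=V_jh_j+\mathrm{const}$. Moreover,
\begin{equation}\label{eq:reduce}
\Lr=\Lc+\frac\lambda2\Big(\|W_0\|^2+\sum_{j=0}^{L-1}a_j+2\tau\sum_{j=1}^L\|V_j\|_{2,1}+B\Big).
\end{equation}
Here $a_j$ equals $\Var\sigma(z_j)$, $\Var z_j$ and $\Avg\|z_j\|^2$ in Models I, II and III respectively. The term $B$ is the sum of $(\|w\|-\kappa\tau)^2$ over all channels, plus $\|b_0\|^2$ in Model III. Conversely, the hidden layers of any plain ReLU network can be realized with $\|w\|=\kappa\tau$ in every channel.
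\end{lemma}

The second lemma says that the cheapest input from which a ReLU layer can produce collapsed features is itself collapsed. Put $\|A\|_\theta^2=\|A\Pi\|^2+\theta\|A(I-\Pi)\|^2$. Call $G$ \emph{$\eta$-regular} if $\delta(G)\le\eta$ and all its rows have norm at most $\sqrt\theta+\eta$. For $\theta=1$ the second condition follows from the first.

\begin{lemma}[Collapse propagates backwards through a ReLU]\label{lem:layer}
Let $A=AP$ have at least $r$ rows, and let $G=\sigma(UA+b\one^\top)P$ be $\eta$-regular. Define
\[
\rho=\|A\|_\theta^2+2\sqrt\theta\,\|U\|_{2,1}-3r+25r\eta .
\]
Let $U^\sharp$ be $U$ with each nonzero row $u$ replaced by $\theta^{1/4}u/\|u\|^{1/2}$. Then $\rho\ge\eta$ and
\[
\delta(A)^2+\|U^\sharp-O(G)O(A)^\top\|^2\le K\rho .
\]
\end{lemma}

To state the main theorem, define
\[
t=\frac1{\sqrt C}\log\Big(\frac{\sqrt{\theta C}}\lambda-r\Big),\qquad \Lambda=\frac t\tau,\qquad
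s_j^2=\frac{\tau}{\sqrt\theta}\,\Lambda^{3^{-j}},\qquad J=\min\{L-2,\ \lfloor\log_3\log\Lambda\rfloor\}.
\]
We assume
\begin{equation}\label{eq:assume}
0<\lambda\le\frac1{3\sqrt C},\qquad 0<\tau\le\frac1{3\sqrt C},\qquad \lambda\tau L\le\frac1{30},\qquad\Gamma<\infty .
\end{equation}
The third condition keeps the cost of carrying a signal through the network below the gain from classifying.

\begin{theorem}[Formal version of Theorem \ref{thm:informal}, part 1]\label{thm:main}
Assume \eqref{eq:assume} in any of the three models, and let a network satisfy $\Lr\le\inf\Lr+\epsilon$. Put
\[
\mathcal E=\epsilon/\lambda+\Gamma s_{J+1}^2,\qquad\Delta_j=\mathcal E/s_j^2 .
\]
There are collapsed matrices $O_0,\dots,O_J$ such that, with $O_{-1}=Y$, for every $0\le j\le J$,
\begin{equation}\label{eq:main}
\big\|H_j/s_j-O_j\big\|^2+\big\|W_j/s_j-O_{j-1}O_j^\top\big\|^2\le K\Delta_j .
\end{equation}
In particular, in layer $j$, for all $c\ne c'$,
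\[
\mathit{intra}_c\ge1-K\Delta_j,\qquad\Big|\mathit{inter}_{c,c'}+\frac1{C-1}\Big|\le K\sqrt{\Delta_j}.
\]
In Model III the uncentered class means $\mu_c$ of layer $j$ also satisfy $0\le\langle\mu_c,\mu_{c'}\rangle/s_j^2\le K\Delta_j$. The remaining layers satisfy
\begin{equation}\label{eq:rank}
\Xi:=\sum_{j=J+1}^{L-1}\min\{1,\log\sr(H_j)\}\le K\mathcal E/\tau .
\end{equation}
\end{theorem}

The first term of \eqref{eq:main} expresses NC1 and NC2. The second expresses NC3: the weight matrix is nearly a multiple of the partial isometry that carries one simplex onto the next. In Model III the class means approach an orthogonal frame, the geometry that \cite{sukenik24} found to be suboptimal without BN.

Fix the data, $L$ and $\lambda$, and let $\tau\to0$ with $\epsilon\le\lambda\tau$. Eventually $J=L-2$, and
\[
\Delta_j\le2\Gamma\,\Lambda^{-(3^{-j}-3^{-(L-1)})}\longrightarrow0\qquad(0\le j\le L-2).
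\]
So every hidden layer except the first collapses. In a much deeper network $\mathcal E\le K\Gamma\tau$, and \eqref{eq:rank} says that all but boundedly many layers beyond $J$ have stable rank close to one. These two facts give the depth law.

\begin{theorem}[Formal version of Theorem \ref{thm:informal}, part 2]\label{thm:depth}
In the setting of Theorem \ref{thm:main}, let $\epsilon\le\lambda\tau$ and $0<\alpha\le1/10$. The number of $\alpha$-collapsed layers differs from $\min\{L,\log_3\log\Lambda\}$ by at most a constant depending only on $C$, $\Gamma$ and $\alpha$.
\end{theorem}

\subsection{Conclusion}

For small $\tau$, layer peeling is a consequence of the full objective, and it repeats. The classifier forces the last hidden layer to collapse, that layer forces the one before it, and so on for $\log_3\log(1/\tau)+O(1)$ layers. This holds for every algorithm that reaches near-optimal loss.

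\section{Necessity of the Conditions}

\subsection{Relationship with the Presence of BN}

Without BN, no choice of depth or WD produces an unbounded number of collapsed layers.

\begin{proposition}\label{prop:nobn}
Remove the BN layers from Model II. Let $L\ge3$, $\lambda>0$, $\Gamma<\infty$ and $\alpha\le1/10$. Every global minimizer has at most $3\log^+(K\Gamma^4\Var x)$ layers that are $\alpha$-collapsed.
\end{proposition}

\subsection{Relationship with the Stabilizing Constant}

The limit $\tau\to0$ differs from the idealized model $\tau=0$. In that model the guarantee of \cite{pan} cannot be extended to the intermediate layers.

\begin{proposition}\label{prop:tauzero}
Let $\tau=0$, with constant channels normalized to zero, and let $0<\lambda\le1/(3\sqrt C)$. Suppose the inputs are distinct and all widths are at least $n$. For every $\epsilon>0$, some network within $\epsilon$ of the optimum maps the $n$ inputs to distinct, mutually equidistant points in each layer $1\le j\le L-2$.
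\end{proposition}

\subsection{Relationship with Training Loss}

Layers further from the output need a smaller loss gap to collapse, at exactly the rate in \eqref{eq:main}.

\begin{proposition}\label{prop:tight}
Assume \eqref{eq:assume}. Let $1\le j\le J$ and $K\Gamma s_{J+1}^2\le\epsilon/\lambda\le s_j^2$, with $K$ large enough. Some network within $\epsilon$ of the optimum has $\delta(H_j/s)^2\ge\Delta_j/K$ for every $s>0$.
\end{proposition}

\section{Limitations and Future Work}

\begin{itemize}
\item We describe near-minimizers and do not prove that training finds them.
\item The constants are not optimized, and $\Gamma$ can be large. For $C=10$, $\lambda=5\cdot10^{-4}$ and the common default $\tau^2=10^{-5}$, a deep network has $J=1$, and the error bounds are not numerically informative. We report no experiments. The predicted amplitudes $s_j$ and their dependence on $\tau$ could be tested directly.
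\item BN statistics are taken over the whole training set. Mini-batch statistics, class imbalance, convolutions and residual connections are not covered.
\end{itemize}

\appendix
\section{Comparison with Other Theoretical Works}\label{app:comparison}

\begin{center}\small
\begin{tabular}{llll}
\toprule
Work & Model & Layers & Conclusion\\
\midrule
\cite{pan} & layer-peeled, BN & last & NC1--3 at near-optimal loss\\
\cite{ergen} & end-to-end, BN with $\tau=0$ & last & collapse is optimal\\
\cite{tirer} & free features & two & collapse is optimal\\
\cite{dang} & free features, linear layers & many & collapse is optimal\\
\cite{sukenik23} & free features, two classes & many & collapse is optimal\\
\cite{sukenik24,garrod} & free features, many classes & many & collapse is not optimal\\
\cite{jacot25} & end-to-end, deep linear head & last & NC1--3\\
\cite{sukenik25} & end-to-end, residual, $L\to\infty$ & last & NC1--3\\
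\cite{zangrando} & constrained representation cost & many & NC1\\
This work & end-to-end, BN with $\tau>0$ & many & NC1--3, sharp layer count\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}

\subsection{Proofs of Lemmas \ref{lem:cos} and \ref{lem:reduce}}

\begin{proof}[Proof of Lemma \ref{lem:cos}]
Let $g_i$ and $o_{y_i}$ be the columns of $H_j/s$ and of a nearest collapsed matrix. Bars denote unit vectors. We have $\|o_c\|^2=r/n$, $\langle\bar o_c,\bar o_{c'}\rangle=-1/r$, and $\|\bar g_i-\bar o_c\|\le2\|g_i-o_c\|/\|o_c\|$. Therefore
\[
\frac1N\sum_{y_i=c}\|\bar g_i-\bar o_c\|^2\le\frac{4C}r\alpha^2\le6\alpha^2 .
\]
Let $f_c$ be the mean of $\bar g_i$ over class $c$. Then $\mathit{intra}_c=\|f_c\|^2\ge2\langle f_c,\bar o_c\rangle-1\ge1-6\alpha^2$. Also $\mathit{inter}_{c,c'}=\langle f_c,f_{c'}\rangle$, which is within $2\sqrt6\,\alpha$ of $-1/r$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reduce}]
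Consider one channel with input $h$, and put $v=\kappa w$. In Model I let $z=\kappa(w^\top h+b)$. The output is $\sigma(z)-\Avg\sigma(z)$, and $\gamma^2=\Var\sigma(z)+\kappa^2\tau^2$. In Models II and III let $z=v^\top(h-\Avg h)+b$. The output is $\sigma(z)$, and
\[
\gamma^2=\Var z+\kappa^2\tau^2,\qquad\gamma^2+b^2=\Avg z^2+\kappa^2\tau^2 .
\]
Since $\|w\|^2+\kappa^2\tau^2=2\tau\|v\|+(\|w\|-\kappa\tau)^2$, summing over channels gives \eqref{eq:reduce}.

Conversely, given $v\ne0$, take $\kappa=\sqrt{\|v\|/\tau}$ and $w=v/\kappa$, and solve for $b$ and $\gamma$. For $v=0$ take $w=0$ and $\gamma=0$. Additive constants are absorbed in the next bias.
\end{proof}

By homogeneity of $\sigma$, and because a 1-Lipschitz map does not increase variance, for $1\le j\le L-1$ there is a vector $b$ with
\begin{equation}\label{eq:step}
H_{j-1}=\sigma(V_jH_j+b\one^\top)P,\qquad\|H_{j-1}\|\le\|V_jH_j\|\le\|V_j\|_{2,1}\|H_j\|_\op .
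\end{equation}

\subsection{Proof of Lemma \ref{lem:layer}}

\emph{Step 1: rescaling.} Let $(\hat U,\hat b,\hat G)=(U,b,G)/(1+2\eta)$. Write $u_k$ and $g_k$ for the rows of $\hat U$ and $\hat G$, as column vectors. Put $\Sigma=\hat G^\top\hat G$ and $M=\Pi+\theta(I-\Pi)$. Since $O(G)M^{-1/2}=O(G)$ and $\theta\ge2/3$, we have $\|GM^{-1/2}\|_\op\le1+2\eta$. Together with the row condition, this gives
\[
0\preceq\Sigma\preceq M\preceq I,\qquad\|g_k\|^2\le\theta .
\]
Let $\zeta=r-\tr(\Pi\Sigma)\ge0$ and $\zeta'=\tr((I-\Pi)\Sigma)\ge0$. From $\|\hat G\Pi\|\ge(\sqrt r-\eta)/(1+2\eta)\ge\sqrt r(1-3\eta)$ we get $\zeta\le6r\eta$. Also
\begin{equation}\label{eq:sigma}
\|\Sigma-\Pi\|^2\le\tr\Sigma-2\tr(\Pi\Sigma)+r=\zeta+\zeta' .
\end{equation}

\emph{Step 2: the ReLU.} Let $z^+,z^-\ge0$ be the positive and negative parts of row $k$ of $\hat UA+\hat b\one^\top$. Then $g_k=Pz^+$ and $A^\top u_k=g_k-g_k^-$, where $g_k^-=Pz^-$. The supports of $z^+$ and $z^-$ are disjoint, so
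\begin{equation}\label{eq:q}
\langle u_k,Ag_k\rangle=\|g_k\|^2+q_k,\qquad q_k:=-\langle g_k,g_k^-\rangle=\tfrac1n(\one^\top z^+)(\one^\top z^-)\ge0 .
\end{equation}
Any vector $f\ge0$ satisfies $\|\Pi f\|^2=\frac1N\sum_c(\sum_{y_i=c}f_i)^2-\frac1n(\one^\top f)^2\le\frac rn(\one^\top f)^2$. Hence the matrix $G^-$ with rows $g_k^-$ satisfies
\begin{equation}\label{eq:neg}
\|\Pi\hat G^\top G^-\Pi\|\le\sum_k\|\Pi g_k\|\,\|\Pi g_k^-\|\le r\sum_kq_k .
\end{equation}

\emph{Step 3: one channel.} Put $\alpha_k=\|u_k\|/\sqrt\theta$, $\beta_k=\|Ag_k\|/\sqrt\theta$ and $p_k=\|g_k\|^2/\theta$. Then $p_k\le1$, and $p_k\le\alpha_k\beta_k$ by \eqref{eq:q}. Dropping the index,
\begin{align*}
(\alpha+2)(2\alpha+\beta^2-3p)-(\alpha^2+\beta^2-2p)&=\alpha^2+\alpha\beta^2+4\alpha+\beta^2-3\alpha p-4p\\
&\ge\alpha^2+\alpha\beta^2+\alpha+\beta^2-4\alpha\beta\\
&=(\alpha-\beta)^2+\alpha(1-\beta)^2 .
\end{align*}
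Let $S_k=\theta(2\alpha_k+\beta_k^2-3p_k)$. Multiplying by $\theta$ and using \eqref{eq:q},
\begin{equation}\label{eq:S}
(\alpha_k+2)S_k\ge\|u_k-Ag_k\|^2+2q_k+\theta(\alpha_k-\beta_k)^2+\theta\alpha_k(1-\beta_k)^2\ge0 .
\end{equation}

\emph{Step 4: summing over channels.} We have $\|A\|_\theta^2=\tr(AMA^\top)$ and $\sum_k\|Ag_k\|^2=\tr(A\Sigma A^\top)$. Thus
\[
\|A\|_\theta^2+2\sqrt\theta\|\hat U\|_{2,1}=3\tr\Sigma+\sum_kS_k+\tr\big(A(M-\Sigma)A^\top\big).
\]
Now $\tr\Sigma=r-\zeta+\zeta'$, $\|U\|_{2,1}\ge\|\hat U\|_{2,1}$ and $25r\eta\ge4\zeta+\eta$. It follows that
\begin{equation}\label{eq:rho}
\rho\ge\eta+\zeta+\zeta'+\sum_kS_k+\tr\big(A(M-\Sigma)A^\top\big),
\end{equation}
and every term on the right is nonnegative.

\emph{Step 5: stability.} If $\rho>1$, then $\|A\|^2+\|U\|_{2,1}\le K\rho$. The claim follows from $\delta(A)^2\le\|A\|^2+r$ and $\|U^\sharp\|^2\le\|U\|_{2,1}$.

Suppose $\rho\le1$. Then $\|A\|$ and $\sum_k\alpha_k$ are at most $K$. With $R=\hat U-\hat GA^\top$, inequalities \eqref{eq:sigma}, \eqref{eq:S} and \eqref{eq:rho} give
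\[
\|R\|^2+\sum_kq_k+\sum_k\alpha_k(1-\alpha_k)^2+\|\Sigma-\Pi\|^2+\|A(M-\Sigma)\|^2\le K\rho .
\]
For the last term we used $0\preceq M-\Sigma\preceq I$. Since $\hat G-G^-=\hat UA=\hat GA^\top A+RA$, we have the identities
\begin{align*}
\theta A(I-\Pi)&=A(M-\Sigma)+A(\Sigma-\Pi),\\
\Pi(A^\top A-I)\Pi&=\Pi(\Pi-\Sigma)(A^\top A-I)\Pi-\Pi\hat G^\top G^-\Pi-\Pi\hat G^\top RA\Pi .
\end{align*}
By the preceding bound and \eqref{eq:neg}, both have norm at most $K\sqrt\rho$. As $|\varsigma-1|\le|\varsigma^2-1|$ for $\varsigma\ge0$, formula \eqref{eq:delta} gives $\delta(A)^2\le K\rho$.

Finally, $U^\sharp=\sqrt{1+2\eta}\,\hat U^\sharp$ and $\|\hat U^\sharp-\hat U\|^2=\theta\sum_k\alpha_k(1-\sqrt{\alpha_k})^2\le K\rho$. Since $\eta\le\sqrt\rho$, consecutive members of the list
\[
U^\sharp,\quad\hat U^\sharp,\quad\hat U,\quad\hat GA^\top,\quad O(G)O(A)^\top
\]
differ by at most $K\sqrt\rho$. \qed

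\subsection{Proof of Theorem \ref{thm:main}}

By \eqref{eq:assume}, $\sqrt{\theta C}/\lambda\ge2C$. Hence $s_0^2\ge t\ge C^{-1/2}$, $\Lambda\ge3$ and $J\ge0$. For $j\le J$ we have $s_j^2\ge\tau\exp(3^{J-j})$. The definitions therefore give
\begin{equation}\label{eq:scales}
\sqrt\theta s_0^2=t,\qquad\sqrt\theta s_j^3=\tau s_{j-1},\qquad s_j^2\ge\tau,\qquad\sum_{j=0}^J\frac{\tau}{s_j^2}\le1,\qquad s_J^2\le K\tau\ \text{ if }J<L-2 .
\end{equation}
Write $G_j=H_j/s_j$. In Model III let $\omega_j\ge0$ be the average of $\langle\mu_c,\mu_{c'}\rangle/s_j^2$ over $c\ne c'$ in layer $j$. In the other models let $\omega_j=0$.

We need three more lemmas. The first relates the cost $a_j$ to Lemma \ref{lem:layer}.

\begin{lemma}\label{lem:cost}
We have $a_j\ge s_j^2(\|G_j\|_\theta^2+\omega_j)$, and $G_j$ is $\eta_j$-regular for $\eta_j=3\delta(G_j)+\sqrt{C\omega_j}$.
\end{lemma}

\begin{proof}
Drop the index $j$ and put $\delta=\delta(G)$. In Models I and II we have $a\ge\|H\|^2$ and $\|G\|_\op\le1+\delta$, which suffices.

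In Model III put $\nu_c=\mu_c/(s\sqrt r)\ge0$. Then $GY^\top\e_c=\nu_c-\frac1C\sum_{c'}\nu_{c'}$, and the sum of $\langle\nu_c,\nu_{c'}\rangle$ over ordered pairs $c\ne c'$ is $C\omega$. So $\|G\Pi\|^2=\theta\sum_c\|\nu_c\|^2-\omega$, and
\[
a/s^2\ge\Avg\|h\|^2/s^2=\theta\sum_c\|\nu_c\|^2+\theta\|G(I-\Pi)\|^2=\|G\|_\theta^2+\omega .
\]
Fix a row $g$ of $G$, and let $f_c\ge0$ be the corresponding coordinate of $\nu_c$. Relabel the classes so that $f_1$ is largest. Then $\|\Pi g\|^2=\sum_cf_c^2-\frac1C(\sum_cf_c)^2\le\theta\sum_cf_c^2$, and
\[
\sum_cf_c^2\le\sum_c\langle\nu_1,\nu_c\rangle\le\langle\nu_1-\nu_2,\nu_1-\nu_3\rangle+C\omega\le(1+2\delta)^2+C\omega .
\]
The last step uses $\nu_1-\nu_c=GY^\top(\e_1-\e_c)$ and $\|G^\top G-\Pi\|_\op\le2\delta+\delta^2$. Since $\|(I-\Pi)g\|\le\delta$, we get $\|g\|\le\sqrt\theta+3\delta+\sqrt{C\omega}$.
\end{proof}

The second lemma treats the last layer. It is a form of the stability statement of \cite{pan}, and we prove the version that we need. Regard $\Lc$ as a convex function of $Z$, the matrix of logits divided by $\sqrt n$. Then $ZP=\sqrt\theta\,W_0H_0$. Put $m=\Lc(tY)+\lambda rs_0^2$.

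\begin{lemma}\label{lem:top}
Let $D=\frac2\lambda(\Lc-m)+\|W_0\|^2+\|H_0\|_\theta^2$. Then
\[
s_0^2\,\delta(G_0)^2+\|W_0-YH_0^\top\|^2\le KD .
\]
Moreover, $D\ge2/(9\lambda)$ or $\|W_0\|\,\|H_0\|\ge1/9$.
\end{lemma}

\begin{proof}
At $Z=tY$ each wrong class has probability $\pi=\lambda/\sqrt{\theta C}\le1/(2C)$, and $\nabla\Lc(tY)=-\lambda\theta^{-1/2}Y$. The gap between $\Lc(Z)$ and the tangent at $tY$ is thus $\Phi=\Lc-m+\lambda\langle W_0,YH_0^\top\rangle\ge0$. Completing the square,
\begin{equation}\label{eq:D}
D=2\Phi/\lambda+\|W_0-YH_0^\top\|^2+\theta\|H_0(I-\Pi)\|^2 .
\end{equation}

It remains to control the singular values. Let $\xi_c$ be the mean over class $c$ of the columns of $\sqrt n\,Q(Z-tY)$. Within distance $1$ of an ideal logit vector, all softmax probabilities are at least $\pi\exp(-2)$. There the Hessian of the cross-entropy is at least $\pi\exp(-2)$ on $\one^\perp$. Jensen's inequality within each class and convexity along rays give
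\[
\Phi\ge\frac{\pi\exp(-2)}{2C}\sum_c\min\{\|\xi_c\|,\|\xi_c\|^2\}.
\]
Let $R=QW_0H_0\Pi-s_0^2Y$. Then $\theta\|R\|^2=\|Q(Z-tY)\Pi\|^2\le\frac1C\sum_c\|\xi_c\|^2$. Hence $\min\{\|R\|,\|R\|^2\}\le KD$.

Let $\varsigma$ be a singular value of $H_0$ on the range of $\Pi$, with unit vectors satisfying $v=\Pi v$, $H_0v=\varsigma u$ and $\Pi H_0^\top u=\varsigma v$. Then
\[
Rv=\varsigma\,Q(W_0-YH_0^\top)u+(\varsigma^2-s_0^2)Yv,\qquad\|Yv\|=1 .
\]
So $d=|\varsigma-s_0|$ satisfies $d\le\|R\|/(\varsigma+s_0)+\sqrt D$. Using $\varsigma+s_0\ge C^{-1/4}$ gives $d^2\le K\|R\|^2+2D$. Using $\varsigma+s_0\ge d$ gives $d^2\le2\|R\|+D$. Thus $d^2\le KD$, and the first claim follows from \eqref{eq:delta} and \eqref{eq:D}.

The number $m$ is the entropy of $(1-r\pi,\pi,\dots,\pi)$. This distribution has total variation distance at least $1/3$ from the uniform one, so $m\le\log C-2/9$ by Pinsker's inequality. The tangent at $Z=0$ gives $\Lc\ge\log C-C^{-1/2}\langle Y,Z\rangle\ge\log C-\|W_0\|\|H_0\|$. If $\|W_0\|\|H_0\|<1/9$, then $\Lc-m\ge1/9$, and the second claim follows.
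\end{proof}

The third lemma supplies a comparison network. Put $L'=L-1-J\ge1$ and
\[
F=3r\sum_{j=1}^Js_j^2+2\tau L' .
\]

\begin{lemma}\label{lem:upper}
Some network satisfies $\frac2\lambda(\Lr-m)\le F+K\Gamma s_{J+1}^2$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:reduce} it suffices to describe a plain ReLU network and take $B=0$. Unused channels are zero. Unless a layer is specified otherwise, we choose its biases so that the smallest pre-activation of each channel is $0$. The ReLU then acts as the identity.

\emph{Layers $0,\dots,J$.} In Models I and II fix $E\in\R^{r\times n}$ with $E^\top E=\Pi$. In Model III let $E=Y$. In each case a layer with $H=sE$ has $a=rs^2$, and $\sqrt\theta\|EE^\top\|_{2,1}=r$. Take
\[
H_j=s_jE\quad(0\le j\le J),\qquad V_j=(s_{j-1}/s_j)EE^\top\quad(1\le j\le J),\qquad W_0=s_0YE^\top .
\]
Choose $b_0$ so that the logits have mean zero. This means $b_0=0$ in Models I and III. Then $Z=tY$ and $\Lc+\frac\lambda2(\|W_0\|^2+a_0)=m$. By \eqref{eq:scales}, $a_j+2\tau\|V_j\|_{2,1}=3rs_j^2$ for $1\le j\le J$.

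\emph{The other $L'$ layers.} Let $s=s_{J+1}$, and take $(V,b,U)$ of cost at most $\Gamma$ in the definition of $\Gamma$. Give the first hidden layer the pre-activation $s(Vx+b)$. Since $\tau\le s$, we have $a_{L-1}+2\tau\|V_L\|_{2,1}\le3\Gamma s^2$. Also $UH_{L-1}=s(\theta C)^{-1/2}Y$. So the next layer can be made equal to $s'E$ with weights of group norm at most $K\Gamma s'/s$.

If $L'=1$, take $s'=s_J$. The cost is at most $K\Gamma\tau s_J/s\le K\Gamma s^2$.

If $L'\ge2$, then $\tau\le s^2\le s_J^2\le K\tau$. For $L'=2$, let the second hidden layer equal $sE$, at cost at most $K\Gamma\tau$.

For $L'\ge3$ put $\ell=L'-2$. Let the next $\ell$ layers each have one channel, with value
\[
\beta_u(y-1),\qquad\beta_u=\frac{s}{\min\{u,\ell+1-u\}},\qquad u=1,\dots,\ell .
\]
Let layer $J+1$ have the pre-activations $s(y-c)$ for $c=1,\dots,r$. Its outputs and the constants span all functions of the label, so $s_JE$ is reached with weights of group norm at most $K$.

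The costs $a_j$ of these $\ell+1$ layers sum to at most $K\tau$, because $\sum_u u^{-2}<\infty$. The weights entering the scalar chain, layer $J+1$ and layer $J$ cost at most $K\Gamma\tau$. The weights inside the chain cost $2\tau\sum_{u<\ell}\beta_{u+1}/\beta_u$. Apart from a possible ratio $1$, these ratios come in pairs with sum $\frac u{u+1}+\frac{u+1}u=2+\frac1{u(u+1)}$. So this cost is at most $2\tau\ell\le2\tau L'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We prove a lower bound that matches Lemma \ref{lem:upper} and holds for every network.

\emph{Step 1: the last $J+1$ layers.} Put $\rho_0=D/s_0^2+\omega_0$. For $1\le j\le J$ let $U_j=(s_j/s_{j-1})V_j$. By \eqref{eq:step} and Lemma \ref{lem:cost}, Lemma \ref{lem:layer} applies to $(A,U,G,\eta)=(G_j,U_j,G_{j-1},\eta_{j-1})$. Let $\rho_j$ be the resulting $\rho$ plus $\omega_j$. Lemmas \ref{lem:layer} and \ref{lem:top} give
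\begin{equation}\label{eq:eta}
\delta(G_j)^2+\omega_j+\eta_j^2\le K\rho_j\qquad(0\le j\le J).
\end{equation}
Since $\tau\|V_j\|_{2,1}=\sqrt\theta s_j^2\|U_j\|_{2,1}$, Lemma \ref{lem:cost} gives
\begin{equation}\label{eq:blocks}
\tfrac2\lambda(\Lc-m)+\|W_0\|^2+a_0\ge s_0^2\rho_0,\qquad a_j+2\tau\|V_j\|_{2,1}\ge s_j^2(3r+\rho_j-25r\eta_{j-1}).
\end{equation}
Let $T=\sum_{j=0}^Js_j^2\rho_j$. By \eqref{eq:scales}, \eqref{eq:eta} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\sum_{j=1}^Js_j^2\eta_{j-1}\le K\sum_{j=1}^J\frac\tau{s_j}\,s_{j-1}\sqrt{\rho_{j-1}}\le K\sqrt{\tau T},\qquad\sum_{j=0}^J\sqrt{\rho_j}\le\sqrt{T/\tau}.
\end{equation}

\emph{Step 2: the other layers.} We claim that
\begin{equation}\label{eq:tail}
\sum_{j=J+1}^{L-1}\big(a_j+2\tau\|V_j\|_{2,1}\big)\ge2\tau L'+\tau\Xi-T/2-K\sqrt{\tau T}-K\tau .
\end{equation}
If $D\ge2/(9\lambda)$, then $T\ge6\tau L$ by \eqref{eq:assume}, and the right side is negative.

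Otherwise $\|W_0\|\|H_0\|\ge1/9$, so all $H_j$ are nonzero. By \eqref{eq:step} and the inequality $2u\ge2+\log u^2$ for $u>0$,
\[
2\|V_j\|_{2,1}\ge2+\log\frac{\|H_{j-1}\|^2}{\|H_j\|^2}+\log\sr(H_j).
\]
Also $a_{L-1}\ge\theta\|H_{L-1}\|^2\ge\tau\log(\|H_{L-1}\|^2/\tau)$. After telescoping and using $s_J^2\ge\tau$, the left side of \eqref{eq:tail} is at least
\[
2\tau L'+\tau\Xi+\tau\log\|G_J\|^2 .
\]
Let $\psi_j=\log^+(1/(2\|G_j\|))$. It remains to show $\psi_J\le K\sqrt{T/\tau}$. If $\psi_j>0$, then $\delta(G_j)\ge1/2$, so $\rho_j\ge1/K$.

For $j\ge1$ this gives $\|U_j\|_{2,1}\le3r+\rho_j\le K\rho_j$. As $\|G_{j-1}\|\le\|U_j\|_{2,1}\|G_j\|$, we get
\[
\psi_j\le\psi_{j-1}+\log^+(K\rho_j)\le\psi_{j-1}+K\sqrt{\rho_j}.
\]
For $j=0$ it gives $s_0^2\le KT$, and then $\|W_0\|\le\|H_0\|+\sqrt D\le K\sqrt T$. Hence $1/\|G_0\|\le9s_0\|W_0\|\le KT$, and $\psi_0\le K\sqrt T$.

These bounds on $\psi_j$ are trivial when $\psi_j=0$. Summing them, and using \eqref{eq:cs} and $\tau\le1$, proves \eqref{eq:tail}.

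\emph{Step 3: comparison.} Insert \eqref{eq:blocks}, \eqref{eq:cs} and \eqref{eq:tail} in \eqref{eq:reduce}, and use $K\sqrt{\tau T}\le T/4+K^2\tau$. Every network satisfies
\begin{equation}\label{eq:lower}
\tfrac2\lambda(\Lr-m)\ge F+T/4+B+\tau\Xi-K\tau .
\end{equation}
For a network within $\epsilon$ of the infimum, Lemma \ref{lem:upper} and $\tau\le s_{J+1}^2$ now give
\[
T+B+\tau\Xi\le K\mathcal E .
\]
This proves \eqref{eq:rank} and $\rho_j\le K\Delta_j$. Take $O_j=O(G_j)$. All claims about the features follow from \eqref{eq:eta} and Lemma \ref{lem:cos}.

\emph{Step 4: the weights.} The bound on $W_0$ follows from Lemma \ref{lem:top}. For $j\ge1$, a row $w$ of $W_j$ and the corresponding row of $s_jU_j^\sharp$ are nonnegative multiples of one vector. The latter has norm $\sqrt{\|w\|\kappa\tau}$, which lies between $\|w\|$ and $\kappa\tau$. Thus $\|W_j-s_jU_j^\sharp\|^2\le B\le K\mathcal E$. Lemma \ref{lem:layer} completes the proof of \eqref{eq:main}.
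\end{proof}

\subsection{Proof of Theorem \ref{thm:depth}}

Since $\epsilon\le\lambda\tau$, we have $\mathcal E\le2\Gamma s_{J+1}^2$. For $j\le J$,
\[
\Delta_j\le2\Gamma s_{j+1}^2/s_j^2=2\Gamma\Lambda^{-2/3^{j+1}}\le2\Gamma\exp(-2\cdot3^{J-j-1}).
\]
So layer $j$ is $\alpha$-collapsed once $J-j$ exceeds a constant depending on $C$, $\Gamma$ and $\alpha$. This gives the lower bound on the count.

The upper bound is trivial if $J=L-2$. Otherwise $\mathcal E\le K\Gamma\tau$ by \eqref{eq:scales}. An $\alpha$-collapsed layer with $\alpha\le1/10$ satisfies
\begin{equation}\label{eq:srlow}
\log\sr(H_j)\ge2\log\frac{\sqrt2-0.1}{1.1}\ge\frac13 .
\end{equation}
By \eqref{eq:rank}, at most $K\Gamma$ such layers have $j>J$. \qed

\subsection{Proofs of Propositions \ref{prop:nobn}--\ref{prop:tight}}

\begin{proof}[Proof of Proposition \ref{prop:nobn}]
We use the norm-product argument of \cite{timor}. For a minimizer put $t'=\langle Y,Z\rangle/r$. The gradient of $\Lc$ at $t'Y$ is a multiple of $Y$, so $\Lc(Z)\ge\Lc(t'Y)$ by convexity. If $t'\le0$, this is at least $\log C$. The minimizer then has zero weights and no collapsed layer.

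Suppose $t'>0$. The output $t'Y$ is produced by an interpolating first layer, then $L-2$ scalar layers carrying $y-1$, then the hinges $\sigma(y-c)$, then a classifier. The product of the Frobenius norms of these weights is at most $K\Gamma^2t'$. By homogeneity the norms can be made equal without changing their product or the output. Minimality and the AM--GM inequality then force $\prod_j\|W_j\|\le K\Gamma^2t'$ for the minimizer.

On the other hand, iterating $\|W_jH_j\|\le\|W_j\|\|H_j\|\sr(H_j)^{-1/2}$ gives
\[
\sqrt r\,t'\le\|ZP\|\le\sqrt{\Var x}\,\prod_{j=0}^L\|W_j\|\prod_{j=0}^{L-1}\sr(H_j)^{-1/2}.
\]
So $\prod_j\sr(H_j)\le K\Gamma^4\Var x$, and \eqref{eq:srlow} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tauzero}]
For $\tau=0$ the penalty on the last BN layer is still at least $\frac\lambda2\|H_0\|_\theta^2$. So $\Lr\ge m$ by Lemma \ref{lem:top}. In the converse part of Lemma \ref{lem:reduce}, $\kappa$ can now be arbitrarily large, which makes $B$ arbitrarily small.

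Let the first layer consist of $n-1$ hinges, scaled by $s>0$, whose centered values span $\one^\perp$. Let layers $L-2,\dots,1$ have $H_j=sP$. Take layer $0$ and the classifier from Lemma \ref{lem:upper}. Each layer after the first is a linear image of the one before it, and the weights $V_j$ cost nothing in \eqref{eq:reduce}. Hence $\Lr\to m$ as $s\to0$ and $B\to0$. The columns of $sP$ are distinct and equidistant.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tight}]
By \eqref{eq:lower}, the network of Lemma \ref{lem:upper} is within $\epsilon/2$ of the infimum. Let $u=\sqrt{\epsilon/(9\lambda s_j^2)}\le1/3$. Multiply the first channel of layer $j$ by $1-u$, and divide the first column of $V_j$ by $1-u$. The later layers do not change, and $\|V_{j+1}\|_{2,1}$ decreases.

The cost $a_j$ changes by $\theta s_j^2((1-u)^2-1)$. The rows and columns of $EE^\top$ have squared norm $\theta$. By concavity of the square root, $2\tau\|V_j\|_{2,1}$ therefore increases by at most $\theta s_j^2((1-u)^{-2}-1)$. The two changes sum to at most $9s_j^2u^2$, so $\Lr$ increases by at most $\epsilon/2$.

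On the range of $\Pi$, the new $G_j$ has singular values $1$ (with multiplicity $r-1\ge1$) and $\sqrt{1-\theta(2u-u^2)}\le1-u/3$. By \eqref{eq:delta}, every positive multiple of $G_j$ has $\delta\ge u/K$. Finally, $\Delta_j\le2\epsilon/(\lambda s_j^2)=18u^2$.
\end{proof}

\end{document}
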